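\documentclass[10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\setS}{\mathscr{S}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ddt}{\frac{\dd}{\dd t}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of clustering in self-attention dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Geshkovski, Letrouit, Polyanskiy and Rigollet proved that under self-attention
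with identity value matrix and positive definite query-key matrix, each rescaled
token converges to the origin or to a boundary point of a convex polytope. We
give a short and elementary proof of the complete form of their theorem. It
rests on one observation: the amount by which a token's best rescaled score
exceeds its score with itself is integrable in time. The same argument yields
their theorems on value matrices with a dominant positive eigenvalue, and leads
to a short proof that the one-dimensional self-attention matrix has a low-rank
limit.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
{\small\tableofcontents}

\part{Introduction and main results}

\section{Introduction}

A Transformer \cite{VSP17} processes a sequence of tokens by letting each of
them, at every layer, receive a weighted average of the whole sequence. When
depth is treated as a continuous time and the weights are shared across layers,
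the tokens $x_1(t),\ldots,x_n(t)\in\R^d$ form the particle system
\cite{SABP22,GLPR23}
\begin{equation}\label{e:x}
\dot x_i(t)=\sum_{j=1}^n P_{ij}(t)Vx_j(t),\qquad
P_{ij}(t):=\frac{e^{\langle Qx_i(t),Kx_j(t)\rangle}}
{\sum_{\ell=1}^n e^{\langle Qx_i(t),Kx_\ell(t)\rangle}}.
\end{equation}
The query, key and value matrices $Q,K,V$ are fixed. We call
$\langle Qx_i,Kx_j\rangle$ a \emph{score}, and the stochastic matrix $P(t)$ the
\emph{self-attention matrix}. Solutions may grow exponentially, so one looks at
the \emph{rescaled tokens}
\[
z_i(t):=e^{-tV}x_i(t).
\]

Geshkovski, Letrouit, Polyanskiy and Rigollet \cite{GLPR23} showed that these
tokens cluster. Their main theorem concerns $V=I_d$ and $Q^\top K\succ0$: the
convex hull of the $z_i(t)$ shrinks to a polytope $\K$, and each token converges
to a point of an explicit finite set $\setS\subset\partial\K\cup\{0\}$. Their
proof bounds from below the growth of a token's norm in terms of its distance to
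$\setS$, which takes a local analysis of $\K$ at each point of $\setS$. It then
controls the excursions of the token between neighborhoods of $\setS$ of several
different radii.

Our goal is to prove the theorem without either of these two stages. Instead of
the distance to $\setS$, we follow the \emph{gap}
\[
g_i(t):=\max_{j\in[n]}\langle Qz_i(t),Kz_j(t)\rangle
-\langle Qz_i(t),Kz_i(t)\rangle\geq0.
\]
A softmax average of $n$ numbers is within $n$ of their maximum, and for $V=I_d$
this gives
\[
\frac12\ddt\langle Qz_i,Kz_i\rangle\geq g_i-ne^{-2t}
\]
at all times and in all configurations. The rescaled tokens are bounded, so the
gap is integrable, and being Lipschitz it tends to $0$. Every accumulation point
of $z_i(t)$ therefore belongs to the finite set $\setS$, and convergence follows.

\subsection{Organization and contributions}

Part 1 contains the statements, which Table~\ref{table} matches with those of
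\cite{GLPR23} (numbered as in the arXiv version). Part 2 contains the proofs,
none of which invokes a result of \cite{GLPR23}.
\vspace{0.2cm}

\noindent{\it (i)} The main theorem is stated in {\bf Section \ref{s:polytope}}.
Its entire proof, well-posedness included, is in {\bf Sections \ref{s:prelim}
and \ref{s:proofpolytope}}. The fact that the vertices of $\K$ belong to
$\setS$, for which \cite{GLPR23} sketches a separate argument, needs no extra
work.
\vspace{0.2cm}

\noindent{\it (ii)} In {\bf Section \ref{s:mix}} we state one theorem which
contains both clustering results of \cite{GLPR23} for value matrices with a
dominant positive eigenvalue. It follows from the same convergence criterion as
the main theorem, with no case distinction on the Jordan form of $V$; see
{\bf Section \ref{s:proofmix}}.
\vspace{0.2cm}

\noindent{\it (iii)} In {\bf Section \ref{s:matrix}} we turn to the limit of
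$P(t)$ for $d=1$, which we derive from the main theorem in
{\bf Section \ref{s:proofmatrix}}.

\begin{table}[h!]
\centering\small
\begin{tabular}{l|l|l|l}
\textbf{Value} & \textbf{Limit} & \textbf{In \cite{GLPR23}} & \textbf{Here}\\
\midrule
$V=I_d$ & points of $\partial\K\cup\{0\}$ & Theorems 3.1, 8.1
 & Theorem \ref{t:polytope}\\
paranormal & $(\partial\K\cup\{0\})+{}$subspace & Theorem 5.2
 & Theorem \ref{t:mix}\\
$\lambda_1>|\lambda_2|$ & at most $3$ hyperplanes & Theorem 4.2
 & Corollary \ref{c:hyperplanes}\\
$d=1$, $V>0$ & low-rank attention matrix & Theorem 2.1
 & Theorem \ref{t:matrix}
\end{tabular}
\vspace{0.3cm}
\caption{The results reproved in this paper.}\label{table}
\end{table}

\subsection{Notation}

We write $[n]=\{1,\ldots,n\}$, $\conv$ for the convex hull, and $\rho(\cdot)$
for the spectral radius. The standard inner product and norm are
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, while $x\cdot y$ and $|x|$ refer to
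an inner product specified in context. As in \cite{GLPR23}, where its square
root is used, $Q^\top K\succ0$ means that $Q^\top K$ is symmetric positive
definite. Convergence of compact sets is in the Hausdorff distance.

\subsection{Related work}

\subsubsection{The original proof.}
We keep several ideas of \cite[Section 8]{GLPR23}: the shrinking convex hull,
the squared norm of a token as a Lyapunov function, the set $\setS$, and the
fact that a point of $\setS$ is determined by the vertices that maximize its
score. The integrability of the gap replaces Steps 2--4 of the proof of
Theorem 8.1 there, along with Claim 2 and Lemma 8.4. The separation of the scores
into a leading term and a smaller error in Section~\ref{s:proofmix} follows
\cite[Sections 9--10]{GLPR23}. In Section~\ref{s:proofmatrix}, the monotonicity
of distances and the variable $e^tx_i(t)$ come from
\cite[Lemmas 7.2 and 7.8]{GLPR23}.

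\subsubsection{Hardmax attention and the Frank--Wolfe method.}
Alcalde, Fantuzzi and Zuazua \cite{AFZ24} prove a clustering theorem of the same
kind for a discrete-time model in which the softmax is replaced by a hard
maximum. Alcalde, Geshkovski and Ruiz-Balet \cite{AGR25} identify the hardmax
update with a Frank--Wolfe step; in that language $g_i$ is the Frank--Wolfe gap.
Bounding a sum of such gaps by the change in the objective is a standard device
in optimization \cite{LJ16,YS22}, and \cite[Proposition 4.1]{AGR25} records the
resulting bound on the smallest gap along a hardmax trajectory. This is the
closest antecedent of our argument that we know of. That bound is not used in the
convergence theorem of \cite{AGR25}, which makes geometric assumptions on the
initial tokens. Our contribution is to see that the device survives the softmax
up to an integrable error, and that it then gives the full theorem of
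\cite{GLPR23}. To pass from an integrable gap to convergence we use
Barb\u{a}lat's lemma \cite{Bar59} and the connectedness of limit sets, both
classical.

\subsubsection{Other regimes.}
Pham et al.\ \cite{PNT25} use differential inequalities for quadratic forms of
the tokens, among other tools, to give conditions under which solutions of
\eqref{e:x} collapse to $0$ or diverge. They extend the result of \cite{GLPR23}
on $V=-I_d$, which we do not revisit. For tokens normalized to lie on a sphere,
see \cite{GLPR23b,KPR24}.

\section{Clustering on the boundary of a polytope}\label{s:polytope}

The following is \cite[Theorem 8.1]{GLPR23}, the complete form of
\cite[Theorem 3.1]{GLPR23}.

\begin{theorem}[Convergence of the rescaled tokens]\label{t:polytope}
Let $V=I_d$ and $Q^\top K\succ0$, and set $A:=(Q^\top K)^{1/2}$. For arbitrary
initial tokens, $\conv\{z_j(t)\}_{j\in[n]}$ converges as $t\to+\infty$ to a
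convex polytope $\K$, with vertices $v_1,\ldots,v_m$ where $m\leq n$. The set
\begin{equation}\label{e:S}
\setS:=\Big\{x\in\K\colon\|Ax\|^2=\max_{j\in[m]}\langle Ax,Av_j\rangle\Big\}
\end{equation}
is finite, and $\{v_1,\ldots,v_m\}\subset\setS\subset\partial\K\cup\{0\}$. Each
token $z_i(t)$ converges to a point of $\setS$.
\end{theorem}

The proof is given in Section~\ref{s:proofpolytope}. One can read $\setS$ as the
set of points of $\K$ with zero gap: no point of $\K$ offers them a higher score
than they offer themselves.

\section{Clustering along a dominant eigenspace}\label{s:mix}

Following \cite[Definition 5.1]{GLPR23}, we call $V$ \emph{paranormal} if
$\R^d=\F\oplus\G$ for $V$-invariant subspaces such that
$V_{|\F}=\lambda\,\mathrm{Id}$ with $\lambda>0$, and $\rho(V_{|\G})<\lambda$. Let
$\pi$ be the projection with range $\F$ and kernel $\G$.

\begin{theorem}[Convergence of the leading components]\label{t:mix}
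Let $V$ be paranormal, and suppose that the restriction of
$\langle Q\cdot,K\cdot\rangle$ to $\F$ is symmetric positive definite. For
arbitrary initial tokens, there is a convex polytope $\K\subset\F$ such that each
$\pi z_i(t)$ converges to a point of $\partial\K\cup\{0\}$, the boundary being
taken in $\F$. In particular,
\[
\dist\big(z_i(t),(\partial\K\cup\{0\})+\G\big)\longrightarrow0
\qquad\text{as }t\to+\infty.
\]
\end{theorem}

This contains \cite[Theorem 5.2]{GLPR23}, which assumes $Q^\top K\succ0$ on all
of $\R^d$. Since our assumption involves only $\F$, it also contains
\cite[Theorem 4.2]{GLPR23}:

\begin{corollary}[Three hyperplanes]\label{c:hyperplanes}
Suppose that the eigenvalues of $V$, listed with algebraic multiplicity, satisfy
$\lambda_1>0$ and $\lambda_1>|\lambda_k|$ for $k\geq2$, and that
$\langle Q\varphi_1,K\varphi_1\rangle>0$ for a real eigenvector $\varphi_1$
associated with $\lambda_1$. For arbitrary initial tokens, there are at most
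three parallel hyperplanes such that the distance from each $z_i(t)$ to one of
them tends to $0$.
\end{corollary}

Both statements are proved in Section~\ref{s:proofmix}.

\section{The limit of the self-attention matrix}\label{s:matrix}

Let $e_1,\ldots,e_n$ be the standard basis of $\R^n$. Up to a relabeling of the
tokens, the following is \cite[Theorem 2.1]{GLPR23}.

\begin{theorem}[Low-rank limit in dimension one]\label{t:matrix}
Let $d=1$, $V>0$, $QK>0$, and $x_1(0)<\ldots<x_n(0)$. Then $P(t)$ converges to a
stochastic matrix $P^*$. Moreover, there is $i_0\in[n]$ such that the $i$-th row
of $P^*$ is $e_1$ for $i<i_0$ and $e_n$ for $i>i_0$.
\end{theorem}

The proof is given in Section~\ref{s:proofmatrix}.

\part{Proofs}

\section{Well-posedness and a softmax inequality}\label{s:prelim}

The two lemmas of this section hold for all $(Q,K,V)$.

\begin{lemma}\label{l:series}
For any initial tokens, \eqref{e:x} has a unique solution on $[0,+\infty)$. For
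$0\leq s\leq t$ and $i\in[n]$, there are points
$y_0,y_1,\ldots\in\conv\{x_j(s)\}_{j\in[n]}$ such that
\begin{equation}\label{e:series}
x_i(t)=\sum_{k\geq0}\frac{(t-s)^k}{k!}V^ky_k.
\end{equation}
\end{lemma}

\begin{proof}
The vector field in \eqref{e:x} is smooth, and it has at most linear growth
because $P$ is stochastic. This gives global existence and uniqueness. Along the
solution, regard \eqref{e:x} as a linear system with continuous coefficients
$P_{ij}(t)V$. Picard iteration from time $s$ gives
\[
x_i(t)=\sum_{k\geq0}V^k\sum_{j=1}^nM^{(k)}_{ij}x_j(s),\qquad
M^{(k)}:=\int_{s\leq t_k\leq\cdots\leq t_1\leq t}
P(t_1)\cdots P(t_k)\,\dd t_1\cdots\dd t_k,
\]
with $M^{(0)}=I_n$. The integrand is stochastic and the domain has volume
$(t-s)^k/k!$, so $M^{(k)}$ is $(t-s)^k/k!$ times a stochastic matrix.
\end{proof}

\begin{lemma}\label{l:softmax}
At all times and for all $i\in[n]$,
\begin{equation}\label{e:softmax}
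\sum_{j=1}^nP_{ij}\langle Qx_i,Kx_j\rangle
\geq\max_{j\in[n]}\langle Qx_i,Kx_j\rangle-n.
\end{equation}
\end{lemma}

\begin{proof}
Let $r_j:=\max_\ell\langle Qx_i,Kx_\ell\rangle-\langle Qx_i,Kx_j\rangle\geq0$.
Then $P_{ij}\leq e^{-r_j}$, so
$\sum_jP_{ij}r_j\leq\sum_jr_je^{-r_j}\leq n$.
\end{proof}

\section{Proof of Theorem \ref{t:polytope}}\label{s:proofpolytope}

\subsection{A convergence criterion}

Only two properties of the dynamics matter, and we isolate them for later use.

\begin{proposition}\label{p:criterion}
Let $u_1,\ldots,u_n$ be $C^1$ curves on $[0,+\infty)$, with bounded derivatives,
in a finite-dimensional real space with inner product $x\cdot y$. Suppose that
\begin{itemize}
\item[(a)] $\K(t):=\conv\{u_j(t)\}_{j\in[n]}$ satisfies $\K(t)\subset\K(s)$
whenever $s\leq t$;
\item[(b)] there are $\lambda>0$ and $\varepsilon\in L^1(0,+\infty)$ such that,
for all $i\in[n]$,
\[
\frac12\ddt|u_i|^2\geq\lambda g_i-\varepsilon,
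\qquad\text{where}\quad g_i:=\max_{j\in[n]}u_i\cdot u_j-|u_i|^2.
\]
\end{itemize}
Then each $u_i(t)$ has a limit $w_i$, and $\K(t)$ converges to
$\K:=\conv\{w_j\}_{j\in[n]}$. The set
\begin{equation}\label{e:S2}
\setS:=\{x\in\K\colon x\cdot y\leq|x|^2\text{ for all }y\in\K\}
\end{equation}
is finite, and $\{w_1,\ldots,w_n\}\subset\setS\subset\partial\K\cup\{0\}$.
\end{proposition}

\begin{proof}
The curves are bounded by (a). Choose $t_k\to+\infty$ such that each $u_j(t_k)$
converges, call the limit $w_j$, and set $\K:=\conv\{w_j\}_{j\in[n]}$. Then
$\K(t_k)\to\K$. As the compact sets $\K(t)$ are nested, they all contain $\K$,
and $\K(t)\to\K$.
\vspace{0.2cm}

\noindent\textbf{Step 1. The gap tends to zero.}
Taking $j=i$ shows that $g_i\geq0$. Since $u_i$ is bounded, integrating (b) gives
$\int_0^{\infty}g_i<+\infty$. The curves are bounded and Lipschitz, so $g_i$ is
$L$-Lipschitz for some $L>0$. Hence
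\[
\frac{g_i(t)^2}{2L}\leq\int_t^{\infty}g_i(s)\,\dd s\longrightarrow0.
\]
For $y\in\K\subset\K(t)$ we have $u_i(t)\cdot y\leq|u_i(t)|^2+g_i(t)$. Thus every
accumulation point of $u_i(t)$, which lies in $\K$, in fact lies in $\setS$.
\vspace{0.2cm}

\noindent\textbf{Step 2. The set $\setS$.}
For $x\in\setS$, let $J(x):=\{j\in[n]\colon x\cdot w_j=|x|^2\}$. Write $x$ as a
convex combination $\sum_j\alpha_jw_j$. The terms of
$\sum_j\alpha_j(|x|^2-x\cdot w_j)=0$ are non-negative, so $\alpha_j=0$ for
$j\notin J(x)$. Consequently, if $x'\in\setS$ and $J(x')=J(x)$, then
$x'\cdot x=|x'|^2$. By symmetry $x\cdot x'=|x|^2$, and therefore $|x-x'|^2=0$.
So $J$ is injective, and $\setS$ is finite. A nonzero interior point $x$ of $\K$
is not in $\setS$, as one sees by taking $y=(1+\eta)x$ with $\eta>0$ small.
\vspace{0.2cm}

\noindent\textbf{Step 3. Conclusion.}
The accumulation points of a bounded continuous curve as $t\to+\infty$ form a
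connected set. For $u_i$, this set contains $w_i$ and is contained in the finite
set $\setS$. Hence $u_i(t)\to w_i\in\setS$.
\end{proof}

\subsection{Concluding the proof}

\begin{proof}[Proof of Theorem \ref{t:polytope}]
We apply Proposition~\ref{p:criterion} to $z_i=e^{-t}x_i$, with the inner product
$x\cdot y:=\langle Qx,Ky\rangle=\langle Ax,Ay\rangle$. For $s\leq t$,
\eqref{e:series} reads
\[
z_i(t)=\sum_{k\geq0}e^{-(t-s)}\frac{(t-s)^k}{k!}\,\big(e^{-s}y_k\big).
\]
The weights sum to $1$, and each $e^{-s}y_k$ lies in the compact convex set
$\conv\{z_j(s)\}_{j\in[n]}$. This proves (a), and shows that
$\dot z_i=\sum_jP_{ij}z_j-z_i$ is bounded. Dividing \eqref{e:softmax} by
$e^{2t}$, we find
\[
\frac12\ddt|z_i|^2=\sum_{j=1}^nP_{ij}\,z_i\cdot z_j-|z_i|^2\geq g_i-ne^{-2t},
\]
which is (b). The theorem follows, since the vertices of $\K$ are among the
$w_j$, and since the sets \eqref{e:S} and \eqref{e:S2} coincide: for $x\in\K$,
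one has $\max_jx\cdot v_j=\max_{y\in\K}x\cdot y\geq|x|^2$.
\end{proof}

\begin{remark}[Discrete time]
For the Euler scheme $x_i^{[k+1]}=x_i^{[k]}+h\sum_jP^{[k]}_{ij}x_j^{[k]}$ with
$h>0$, set $z_i^{[k]}:=(1+h)^{-k}x_i^{[k]}$ and $\tau:=h/(1+h)$. Then
$z_i^{[k+1]}=(1-\tau)z_i^{[k]}+\tau\sum_jP^{[k]}_{ij}z_j^{[k]}$, so the convex
hulls are nested, and \eqref{e:softmax} gives
\[
|z_i^{[k+1]}|^2-|z_i^{[k]}|^2\geq
|z_i^{[k+1]}-z_i^{[k]}|^2+2\tau\big(g_i^{[k]}-n(1+h)^{-2k}\big).
\]
Summing over $k$ shows that both the gaps and the increments tend to $0$. A
bounded sequence with vanishing increments has a connected set of accumulation
points, so the rest of the proof is unchanged.
\end{remark}

\section{Proofs of Theorem \ref{t:mix} and Corollary \ref{c:hyperplanes}}
\label{s:proofmix}

\begin{proof}[Proof of Theorem \ref{t:mix}]
We have $\pi V=V\pi=\lambda\pi$. We apply Proposition~\ref{p:criterion} in $\F$,
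with $x\cdot y:=\langle Qx,Ky\rangle$, to the curves
$u_i:=\pi z_i=e^{-\lambda t}\pi x_i$. By \eqref{e:series},
\[
u_i(t)=\sum_{k\geq0}e^{-\lambda(t-s)}\frac{\lambda^k(t-s)^k}{k!}\,
\big(e^{-\lambda s}\pi y_k\big)\in\conv\{u_j(s)\}_{j\in[n]}.
\]
So (a) holds, and $\dot u_i=\lambda(\sum_jP_{ij}u_j-u_i)$ is bounded.

To check (b), fix $\mu>0$ with $\rho(V_{|\G})<\mu<\lambda$. The spectral radius
formula gives $V^k(I_d-\pi)=O(\mu^k)$, so \eqref{e:series} with $s=0$ yields
$(I_d-\pi)x_i(t)=O(e^{\mu t})$. Thus
$e^{-\lambda t}x_i=u_i+O(e^{-(\lambda-\mu)t})$ and, the $u_j$ being bounded,
\[
e^{-2\lambda t}\langle Qx_i,Kx_j\rangle=u_i\cdot u_j+O(e^{-(\lambda-\mu)t}).
\]
Dividing \eqref{e:softmax} by $e^{2\lambda t}$, we obtain, for some constant $C$,
\[
\frac12\ddt|u_i|^2=\lambda\Big(\sum_{j=1}^nP_{ij}\,u_i\cdot u_j-|u_i|^2\Big)
\geq\lambda g_i-Ce^{-(\lambda-\mu)t}.
\]
This is (b). The last assertion of the theorem holds because $z_i-u_i\in\G$.
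\end{proof}

\begin{proof}[Proof of Corollary \ref{c:hyperplanes}]
Since $\lambda_1$ is algebraically simple, Theorem~\ref{t:mix} applies with
$\F=\R\varphi_1$ and $\G$ the range of $V-\lambda_1I_d$. The polytope $\K$ is
then a segment $[a,b]\subset\F$, possibly reduced to a point, and the hyperplanes
are $a+\G$, $b+\G$ and $\G$.
\end{proof}

\section{Proof of Theorem \ref{t:matrix}}\label{s:proofmatrix}

Replacing $x_i(t)$ by $\sqrt{QK}\,x_i(t/V)$, we assume that $V=QK=1$. We also
assume that $n\geq2$, the case $n=1$ being trivial. For $\theta\in\R$ and
$y\in\R^n$, set
\[
p_j(\theta,y):=\frac{e^{\theta y_j}}{\sum_\ell e^{\theta y_\ell}},\qquad
f(\theta,y):=\sum_{j=1}^np_j(\theta,y)\,y_j.
\]
The derivative of this mean is the corresponding variance:
\begin{equation}\label{e:variance}
\partial_\theta f(\theta,y)
=\sum_{j<\ell}p_j(\theta,y)\,p_\ell(\theta,y)\,(y_j-y_\ell)^2\geq0.
\end{equation}
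We write $x=(x_1,\ldots,x_n)$ and $z=e^{-t}x$.

\begin{proof}[Proof of Theorem \ref{t:matrix}]
All tokens solve the same scalar equation $\dot\xi=f(\xi,x(t))$, so their order
is preserved. By \eqref{e:variance} their mutual distances do not decrease, and
hence stay above some $c>0$. By Theorem~\ref{t:polytope}, $z(t)$ has a limit
$w\in\R^n$, and $w_1\leq\ldots\leq w_n$.

If $w_i>0$, then $x_i(t)\sim w_ie^t$, and $P_{ij}\leq e^{-cx_i}$ for $j<n$ and
large $t$. So the $i$-th row tends to $e_n$, at a doubly exponential rate.
Likewise it tends to $e_1$ if $w_i<0$. It remains to show that $w_i=0$ for at
most one index, and that the corresponding row converges.
\vspace{0.2cm}

\noindent\textbf{Step 1. At most one limit is zero.}
Let $h_i:=\max_jx_ix_j\geq x_i^2$. By \eqref{e:softmax},
\begin{equation}\label{e:h}
\frac12\ddt x_i^2\geq h_i-n\geq x_i^2-n.
\end{equation}
Thus $e^{-2t}(x_i^2-n)$ is non-decreasing, with limit $w_i^2$. If $w_i=0$, it
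follows that $x_i^2\leq n$ at all times, and then \eqref{e:h} gives
$\int_t^{t+1}h_i\leq2n$ for all $t\geq0$.

Suppose that $w_i=w_k=0$ with $i<k$. For $\theta\in[x_i,x_k]$, both $\theta x_i$
and $\theta x_k$ are at least $-n$, while $\theta x_j\leq h_i+h_k$ for all $j$.
So $p_i(\theta,x)$ and $p_k(\theta,x)$ are at least $n^{-1}e^{-n-h_i-h_k}$, and
\eqref{e:variance} yields
\[
\dot x_k-\dot x_i=\int_{x_i}^{x_k}\partial_\theta f(\theta,x)\,\dd\theta
\geq c^3n^{-2}e^{-2(n+h_i+h_k)}.
\]
By Jensen's inequality, $x_k-x_i$ grows by at least $c^3n^{-2}e^{-10n}$ on each
unit time interval. This is impossible, as $x_i$ and $x_k$ are bounded.
\vspace{0.2cm}

\noindent\textbf{Step 2. The remaining row.}
Suppose that $w_i=0$, and set $\theta(t):=e^tx_i(t)$. Then
\[
P_{ij}=p_j(\theta,z),\qquad\dot\theta=\theta+e^{2t}f(\theta,z),\qquad
e^{-2t}\theta=z_i\longrightarrow0.
\]
We claim that if $a\in\R$ and $f(a,w)>0$, then $\theta(t)<a$ for all large $t$.
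Indeed, there are $\delta,T>0$ such that $f(a,z(t))\geq\delta$ and
$a+\delta e^{2t}>0$ for $t\geq T$. Whenever $t\geq T$ and $\theta(t)\geq a$,
\eqref{e:variance} gives $\dot\theta(t)\geq a+\delta e^{2t}>0$. If this happens
once, it therefore persists forever, and integration contradicts
$e^{-2t}\theta\to0$. Symmetrically, if $f(a,w)<0$, then $\theta(t)>a$ for all
large $t$.

If $1<i<n$, then $w_1<0<w_n$ by Step 1. The function $f(\cdot,w)$ increases
strictly from $w_1$ to $w_n$, so it has a unique zero $\theta_0$. The claim gives
$\theta(t)\to\theta_0$, whence $P_{ij}(t)\to p_j(\theta_0,w)$.

If $i=1$, then $w_j>0$ for $j>1$, so $f(\cdot,w)>0$ and the claim gives
$\theta(t)\to-\infty$. For $j>1$ we get
$P_{1j}\leq e^{x_1x_j-x_1^2}\leq e^{\theta z_j}\to0$, and the row tends to $e_1$.
If $i=n$, it tends to $e_n$ by symmetry.
\end{proof}

\part{Discussion and open questions}

\section{Outlook}

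The convergence in Proposition~\ref{p:criterion} comes from compactness. The
argument gives no rate, and does not say which point of $\setS$ a token selects.
In particular, it does not settle whether tokens converge to vertices of $\K$ for
almost all initial sequences, as the experiments of \cite{GLPR23} suggest.

Those experiments also indicate clustering for query-key matrices that are not
positive definite. Lemmas \ref{l:series} and \ref{l:softmax} remain valid for
such matrices. However, symmetry is what makes $\langle Qz_i,K\dot z_i\rangle$ a
time derivative, and definiteness is what we use to show that $\setS$ is finite.
It would be interesting to know for which non-symmetric $Q^\top K$ the gap still
tends to zero.

\begin{thebibliography}{GLPR23b}

\bibitem[AFZ24]{AFZ24}
A.~Alcalde, G.~Fantuzzi, and E.~Zuazua.
Clustering in pure-attention hardmax transformers and its role in sentiment
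analysis. arXiv:2407.01602, 2024.

\bibitem[AGR25]{AGR25}
A.~Alcalde, B.~Geshkovski, and D.~Ruiz-Balet.
Attention's forward pass and Frank-Wolfe. arXiv:2508.09628, 2025.
Numbering as in the version for the \emph{International Conference on Machine
Learning}, 2026.

\bibitem[Bar59]{Bar59}
I.~Barb\u{a}lat.
Syst\`emes d'\'equations diff\'erentielles d'oscillations non lin\'eaires.
\emph{Rev. Math. Pures Appl.}, 4:267--270, 1959.

\bibitem[GLPR23a]{GLPR23}
B.~Geshkovski, C.~Letrouit, Y.~Polyanskiy, and P.~Rigollet.
The emergence of clusters in self-attention dynamics.
\emph{Advances in Neural Information Processing Systems}, 2023. arXiv:2305.05465.

\bibitem[GLPR23b]{GLPR23b}
B.~Geshkovski, C.~Letrouit, Y.~Polyanskiy, and P.~Rigollet.
A mathematical perspective on Transformers. arXiv:2312.10794, 2023.

\bibitem[KPR24]{KPR24}
N.~Karagodin, Y.~Polyanskiy, and P.~Rigollet.
Clustering in causal attention masking.
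\emph{Advances in Neural Information Processing Systems}, 2024. arXiv:2411.04990.

\bibitem[LJ16]{LJ16}
S.~Lacoste-Julien.
Convergence rate of Frank-Wolfe for non-convex objectives.
arXiv:1607.00345, 2016.

\bibitem[PNT{$^+$}25]{PNT25}
D.-T.~Pham, A.~Nguyen The, V.-H.~Tran, N.-P.~Chung, X.~T.~Tong, T.~M.~Nguyen,
and T.~N.~Vo.
Dynamical properties of tokens in self-attention and effects of positional
encoding. \emph{Advances in Neural Information Processing Systems}, 2025.
arXiv:2512.03058.

\bibitem[SABP22]{SABP22}
M.~E.~Sander, P.~Ablin, M.~Blondel, and G.~Peyr\'e.
Sinkformers: Transformers with doubly stochastic attention.
\emph{International Conference on Artificial Intelligence and Statistics}, 2022.

\bibitem[VSP{$^+$}17]{VSP17}
A.~Vaswani, N.~Shazeer, N.~Parmar, J.~Uszkoreit, L.~Jones, A.~N.~Gomez,
\L.~Kaiser, and I.~Polosukhin.
Attention is all you need.
\emph{Advances in Neural Information Processing Systems}, 2017.

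\bibitem[YS22]{YS22}
A.~Yurtsever and S.~Sra.
CCCP is Frank-Wolfe in disguise.
\emph{Advances in Neural Information Processing Systems}, 2022.

\end{thebibliography}

\end{document}
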